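# How many communities can be stable? Honeycombs and fragmentation in the Tiebout model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the free-mobility model of Savvateev, Sorokin and Weber, an equilibrium exists with any number of communities. We ask how many communities it can have if it is also strongly stable, meaning that no small group gains by moving from one community to another. Each agent pays the Euclidean distance to a fixed program point and an equal share of a fixed cost $g$. On the uniformly populated plane, the regular honeycomb gives the exact lower bound on average community size among periodic strongly stable equilibria. For any continuous positive density on a planar convex body, the number of communities is at most $6.41\ldots+o(1)$ times the efficient number as $g\to0$. From dimension seven on, no such constant exists. From dimension nine on, strongly stable equilibria can keep total spending on fixed costs bounded away from zero as $g\to0$.

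## 1 Introduction

Free mobility does not determine the number of communities. Savvateev, Sorokin and Weber (2018), henceforth SSW, prove that any finite number of providers can all be active in equilibrium. A society may therefore pay the same fixed cost far too many times. This possibility is one of their reasons for introducing *strong stability*, under which no small group of agents can profit by moving together from one community to another.

Does strong stability actually limit fragmentation? It is a test applied to one border at a time. A tiny community is attractive to a group of migrants, since their arrival cuts its tax sharply. But the group must come from a single neighbor, and a community with many neighbors shares only a small border with each. The question is how finely the borders of many communities can be subdivided at once.

We find that the answer depends on the dimension of the preference space. In the plane, strong stability limits the number of communities to about $6.41$ times the efficient number when fixed costs are small. The constant comes from a honeycomb theorem. In dimension seven or more, it allows an unbounded multiple of the efficient number.

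### Literature Review

Alesina and Spolaore (1997) compare stable and efficient numbers of countries on an interval. Bogomolnaia et al. (2008) study local stability on the interval and show that stable jurisdictions can have very unequal sizes even when the population is uniform. Equal sizes therefore cannot be assumed. In several dimensions the closest work is SSW. They give the first-order condition for strong stability and show that stability is lost as distance costs vanish, but they do not estimate the number of stable communities.

Lösch (1954) asserted, for a different model and after comparing regular tilings, that hexagons allow the largest number of producers. Bollobás and Stern (1972) prove that hexagonal market areas are optimal, and Drèze et al. (2008) study secession from the optimal hexagonal partition. Bourne and Cristoferi (2021) prove a honeycomb theorem for a location problem with variable cell sizes. These theorems concern optima. The partitions studied here need not optimize anything, and their borders are curved.

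Our main tool in the plane is the hexagonal isoperimetric inequality of Hales (2001). We also follow his scheme of summing it over cells and applying Euler's formula. What we add is a sharp inequality for hyperbolic borders and a weighting that accommodates unequal sizes. The border integrals below are familiar as Hessian entries in semi-discrete optimal transport (Kitagawa, Mérigot and Thibert, 2019).

### Model Description and Results Preview

We use the benchmark economy from Section 4 of SSW. Each community has a program point, which does not move when agents migrate. Its members bear their own distance costs and split the fixed cost equally. Programs may be placed anywhere, so our upper bounds hold however the locations were chosen.

Section 2 gives the definitions. Section 3 treats the plane, first without a boundary (Theorem 1) and then for a general bounded population (Theorem 2). Section 4 treats high dimensions (Theorem 3). Proofs are in the Appendix.

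## 2 Basic model

Let $k\ge2$, and let $X\subset\mathbb R^k$ be compact and convex with nonempty interior. Agents are distributed according to a probability measure $F$ with a continuous density $f>0$ on $X$. There are $n$ distinct programs $x_i\in X$. If community $i$ has size $m_i>0$, its tax is $p_i=g/m_i$, and its cost to agent $x$ is
$$c_i(x)=|x-x_i|+p_i .$$
Its *cell* is $C_i=\{x\in X: c_i(x)\le c_j(x)\text{ for all }j\}$. Cells overlap in null sets. An *equilibrium* is a choice of programs and positive sizes with $F(C_i)=m_i$ for all $i$.

**Definition (SSW).** An equilibrium is *strongly stable* if, for some $\epsilon>0$, there are no $i\ne j$ and no $V\subset C_i$ with $0<F(V)\le\epsilon$ such that
$$|x-x_j|+\frac{g}{m_j+F(V)}<c_i(x)\qquad\text{for all }x\in V.$$

The *weight* of the border between $i$ and $j$ is the surface integral
$$w_{ij}=\int_{C_i\cap C_j}\frac{f}{|\nabla c_i-\nabla c_j|}\,dS .$$
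The following is the criterion of SSW's Theorem 5, in the form we need.

**Lemma 1.** *In a strongly stable equilibrium, $g\,w_{ij}\le\min(m_i,m_j)^2$ for all $i\neq j$. An equilibrium in which all these inequalities hold strictly is strongly stable.*

Let $N(g)$ be the supremum of $n$ over strongly stable equilibria. We compare it with an *efficient number* $n^*(g)$, which minimizes
$$ng+\min_{x_1,\dots,x_n}\int_X\min_i|x-x_i|\,f(x)\,dx .$$
By Zador's theorem, the second term is asymptotic to $q_k n^{-1/k}\big(\int f^{k/(k+1)}\big)^{(k+1)/k}$ for a constant $q_k>0$. By Fejes Tóth's theorem, $q_2$ is the mean distance to the center of a regular hexagon of area one. For both results see Graf and Luschgy (2000). Hence
$$n^*(g)\sim\Big(\frac{q_k}{kg}\Big)^{k/(k+1)}\int_X f^{k/(k+1)}\qquad(g\to0).\tag{1}$$

## 3 The plane

A regular hexagon of area one has side $\ell=12^{1/4}/3=0.6204\ldots$. Put
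$$\psi=\frac{4+3\ln3}{4\sqrt3}=1.0530\ldots,\qquad w_0=\frac{\ell\psi}{2}=0.3266\ldots$$
Direct integration gives $q_2=2\psi/(9\ell)$. It also shows that $w_0$ is the weight of a border in the honeycomb with unit cells, unit density and programs at the centers.

We first remove the boundary, as in Drèze et al. (2008), by taking $X=\mathbb R^2$ and $f=1$. The definitions are unchanged. An equilibrium is *periodic* if its programs and taxes are invariant under a two-dimensional lattice, with finitely many communities per period.

**Theorem 1.** *On the uniformly populated plane, the average community size in every periodic strongly stable equilibrium is at least $(w_0g)^{2/3}$. The bound is sharp: the regular honeycomb with any larger cell area is a strongly stable equilibrium.*

There are two ways in which an irregular partition might have done better. A smaller community bulges into its larger neighbors, which makes it rounder than a polygon. It may also have more than six neighbors. The proof shows that both gains are outweighed by one loss: a border between unequal communities has to pass the test of Lemma 1 for the smaller of the two.

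The same bound holds for a general population.

**Theorem 2.** *Let $k=2$, with $X$ and $f$ as in Section 2. As $g\to0$,*
$$N(g)\le(1+o(1))\,(w_0g)^{-2/3}\int_X f^{2/3}.$$
*Consequently*
$$\limsup_{g\to0}\frac{N(g)}{n^*(g)}\le\left(\frac{864}{(4+3\ln3)^2}\right)^{2/3}=6.41\ldots$$

The constant depends on neither $X$ nor $f$. It is the ratio of the efficient hexagon's area, $(2g/q_2)^{2/3}$, to the threshold in Theorem 1.

## 4 Higher dimensions

In the plane a community has at most six neighbors on average. In high dimensions almost every community can have a great many.

**Theorem 3.** *Let $k\ge7$, with $X$ and $f$ as in Section 2, and put*
$$\alpha=\min\Big\{1,\ \frac{3(k-1)}{2(k+3)}\Big\}.$$
*There is $c>0$ such that $N(g)\ge c\,g^{-\alpha}$ for all small $g$. In particular, $N(g)/n^*(g)\to\infty$ as $g\to0$. For $k\ge9$ and all small $g$, there are strongly stable equilibria with $ng\ge c$.*

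The comparison with (1) uses $9/10>7/8$ for $k=7$ and $21/22>8/9$ for $k=8$. For $k\ge9$ we have $\alpha=1$. Spending on fixed costs then stays bounded away from zero, although the whole cost of the efficient allocation tends to zero.

The construction has two kinds of communities. The large ones are thin in two directions and wide in the others. The small ones are narrow tubes that do not touch each other. Each tube crosses many large cells, so no single neighbor can supply enough migrants.

**Remark.** Any two taxes differ by less than $\operatorname{diam}X$, so $ng=\sum_i m_ip_i\le\min_ip_i+\operatorname{diam}X$. Thus $1/g$ is the largest order possible for any equilibria, stable or not, whose lowest tax stays bounded.

## 5 Discussion

SSW restrict migration to a single pair of communities for ease of exposition. For the number of communities, this restriction matters. If migrants to $j$ could come from all its neighbors at once, the proof of Lemma 1 would give $g\sum_iw_{ij}\le m_j^2$. The relative isoperimetric inequality would then force $m_j\ge c\,g^{k/(k+1)}$, and so $n=O(n^*)$. The bilateral test gives this order in the plane, but not for $k\ge7$.

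Several questions remain open. We do not know whether $N(g)/n^*(g)$ is bounded for $3\le k\le6$, or whether the exponents of Theorem 3 are optimal. We have proved the planar constant sharp only without a boundary. Finally, Theorem 3 uses the freedom to place programs arbitrarily, and it does not cover programs located at their communities' medians.

## Appendix

We begin with the geometry of an equilibrium. Fix $i\ne j$ and put $d=x_j-x_i$ and $\delta=p_i-p_j$. Then $|\delta|<|d|$, since otherwise one of the two cells would be null. For a unit vector $\theta$, squaring shows that $c_i\le c_j$ at $x_i+r\theta$ exactly when
$$r\,Q_j(\theta)\le1,\qquad Q_j(\theta)=\frac{2(\delta+d\cdot\theta)}{|d|^2-\delta^2}.\tag{2}$$
Thus $C_i$ is star-shaped about $x_i$. The function $Q_j$ determines $(d,\delta)$, so different $j$ give different affine functions.

The bisector $\{c_i=c_j\}$ is a hyperplane or one sheet of a hyperboloid. On it write $r_i=|x-x_i|$ and $r_j=|x-x_j|$. Squaring $d=r_i\nabla c_i-r_j\nabla c_j$ gives
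$$r_ir_j\,|\nabla c_i-\nabla c_j|^2=|d|^2-\delta^2=:4h^2>0.\tag{3}$$
The unit vectors $\nabla c_i$ and $\nabla c_j$ are mirror images in the tangent hyperplane, which therefore strictly separates $x_i$ from $x_j$.

### Proof of Lemma 1

By (2), the border points lying in a third cell have zero surface measure. So do those on $\partial X$. Indeed, a supporting hyperplane of $X$ cannot separate two programs, so it is transversal to the bisector, and the bisector's intersection with $\partial X$ has no density points. The coarea formula now gives
$$G(t):=F\{x\in C_i:c_j(x)-c_i(x)<t\}=w_{ij}t+o(t).$$
A group of size $v$ can profitably move from $i$ to $j$ exactly when
$$v\le G\Big(\frac g{m_j}-\frac g{m_j+v}\Big)=\frac{g\,w_{ij}}{m_j^2}\,v+o(v).$$
Applying this to every ordered pair proves both statements. ∎

### Proof of Theorem 1

Claims 1–3 are stated so that they also apply to bounded planar $X$.

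Call a cell *inner* if it is bounded and does not meet $\partial X$. Its *arcs* are the connected components of its borders that have positive length. By (2), the boundary of an inner cell $i$ is a Jordan curve made of finitely many arcs, say $N_i\ge2$.

Let $a_i$ be the area of $C_i$. For an arc $e$ between $i$ and $j$ we use the following notation.

- $L$ is its length, and $W=\int_e|\nabla c_i-\nabla c_j|^{-1}ds$.
- $A_i$ and $A_j$ are the areas of the sectors over $e$ with apex $x_i$ and $x_j$. The sectors belonging to one cell lie in that cell and do not overlap.
- $y_i=-y_j$ is the signed area between $e$ and its chord, positive when $C_i$ bulges outward.

We have $L\le2W$, and Dido's inequality gives $|y_i|\le L^2/(2\pi)$. Define
$$\beta=\frac{4-3\ln3}{4+3\ln3},\qquad \gamma=\frac{\beta}{2+4\beta}\approx0.04045,\qquad\sigma=\frac32-6\gamma\approx1.2573 .$$

**Claim 1.** *Every arc satisfies $L/\ell\le(W/w_0)^{1-4\gamma}(36A_iA_j)^\gamma$.*

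*Proof.* Parametrize $e$ by length. Since $r_i-r_j$ is constant, $dr_i/ds=dr_j/ds=\sin\varphi$ for some $|\varphi|<\pi/2$, and $|\nabla c_i-\nabla c_j|=2\cos\varphi$. By (3), $r_ir_j=h^2(1+\tan^2\varphi)$. The angle $\varphi$ vanishes only where $e$ crosses the segment $[x_i,x_j]$, so differentiation gives
$$\frac{d}{ds}\tan\varphi=\frac{(r_i+r_j)\cos\varphi}{2h^2}\ge\frac1h .$$
Hence $|\tan\varphi(s)|\ge|s-s_0|/h$ for some $s_0$, and
$$2W=\int_e\sqrt{1+\tan^2\varphi}\,ds\ge\int_{-L/2}^{L/2}\sqrt{1+s^2/h^2}\,ds=L\,\Psi\Big(\frac L{2h}\Big),$$
where $\Psi(z)=\int_0^1\sqrt{1+z^2s^2}\,ds$.

Next, $A_i=\frac12\int_er_i\cos\varphi\,ds$, and similarly for $j$. Cauchy–Schwarz gives $\sqrt{A_iA_j}\ge hL/2$. Since $\ell^2=2/(3\sqrt3)$, this reads
$$\sqrt3\,\frac L{2h}\ge\frac{(L/\ell)^2}{6\sqrt{A_iA_j}}.$$

The function $\ln\Psi$ is convex in $\ln z$, because each integrand has this property and integration preserves it. We have $\Psi(1/\sqrt3)=\psi$. The identity $z\Psi'=\sqrt{1+z^2}-\Psi$ shows that the logarithmic slope at $1/\sqrt3$ is $\beta$. So $\Psi(z)\ge\psi(\sqrt3z)^\beta$, and
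$$W/w_0\ge(L/\ell)^{1+2\beta}(36A_iA_j)^{-\beta/2}.$$
This is the claim, since $1/(1+2\beta)=1-4\gamma$. ∎

**Claim 2.** *Let $S$ be a finite set of inner cells, and let $b(S)$ be the number of arcs between $S$ and the other cells. Then $\sum_{i\in S}(N_i-6)\le2b(S)$. If $X$ is bounded, the cells of $S$ have at most $3n$ distinct arcs in total.*

*Proof.* Represent an arc by a broken line from $x_i$ to an interior point of the arc and on to $x_j$. Any collection of arcs gives a loopless plane multigraph. Consider each connected component separately. By Euler's formula, a component with $V$ vertices has at most $3V+D$ edges, where $D$ counts the faces bounded by two parallel edges.

Two parallel edges represent disjoint arcs. So if such a face has a corner at an inner cell, that corner contains a further arc of the cell which has not been drawn.

Draw the arcs having both cells in $S$, and let $e(S)$ be their number. Each two-sided face accounts for two arcs counted by $b(S)$, and different corners give different arcs. Hence $e(S)\le3|S|+b(S)/2$, and
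$$\sum_{i\in S}N_i=2e(S)+b(S)\le6|S|+2b(S).$$
For the second statement, draw all arcs of the cells of $S$. There are now no two-sided faces, and there are at most $n$ vertices. ∎

Let $\tau(y)$ denote $y$ truncated to $[-\frac12,\frac12]$. We use the unit-area case of Theorem 4 in Hales (2001).

**Lemma 2 (Hales).** *Let a rectifiable Jordan curve of length $P$ enclose area one. Divide it into $N\ge2$ arcs, and let $y_1,\dots,y_N$ be the signed areas between the arcs and their chords, counted positively outward. Then*
$$P+12^{1/4}\sum_l\tau(y_l)+0.0505\,(N-6)\ge2\cdot12^{1/4}.$$

Put $\eta=0.0505/\ell$. Rescaling an inner cell to unit area gives
$$6\le\sum_{e\subset\partial C_i}\Big[\frac{L}{\ell\sqrt{a_i}}+3\tau\Big(\frac{y_i}{a_i}\Big)\Big]+\eta(N_i-6).\tag{4}$$
Take multipliers $\lambda_i\ge0$ supported on a finite set of inner cells, and let $E$ be the set of arcs of those cells. Apply Claim 2 to $\{i:\lambda_i>t\}$ and integrate over $t>0$ to get
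$$\sum_i\lambda_i(N_i-6)\le2\sum_{e\in E}|\lambda_i-\lambda_j| .$$
Multiplying (4) by $\lambda_i$ and summing therefore yields
$$6\sum_i\lambda_i\le\sum_{e\in E}\Phi_e,\tag{5}$$
where
$$\Phi_e=\frac L\ell\Big(\frac{\lambda_i}{\sqrt{a_i}}+\frac{\lambda_j}{\sqrt{a_j}}\Big)+3\Big[\lambda_i\tau\Big(\frac{y_i}{a_i}\Big)-\lambda_j\tau\Big(\frac{y_i}{a_j}\Big)\Big]+2\eta|\lambda_i-\lambda_j| .$$

The multipliers will come from the function $\lambda(t)=\max\{0,1+\sigma-\sigma t\}$. It satisfies $\lambda(t)\le t^{-\sigma}$ and vanishes for $t\ge M:=(1+\sigma)/\sigma$. Note that $M<1.8$. Also put
$$H_e=1-2\gamma+6\gamma\Big(\frac{A_i}{a_i}+\frac{A_j}{a_j}\Big)>0.919 .$$

**Claim 3.** *Suppose that $W\le w_0a_i^2$ and $\lambda_i=\lambda(a_i)$. Suppose also that either $\lambda_j=0$, or $a_j\ge a_i$ and $\lambda_j=\lambda(a_j)$. Then $\Phi_e\le2H_e$.*

*Proof.* Write $a=a_i$. We may assume $a<M$, since otherwise $\Phi_e=0$. Put $z=a/a_j$ if $\lambda_j>0$, and $z=0$ otherwise.

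We have $0\le\lambda_i-\lambda_j\le(1+\sigma)(1-z)$, so the last term of $\Phi_e$ is at most $0.37(1-z)$.

The middle term is nonpositive if $y_i\le0$. If $y_i>0$, use $\tau(zy)\ge z\tau(y)$ for $y>0$ together with Dido's inequality. In both cases the middle term is at most
$$\frac{3L^2}{2\pi a}(\lambda_i-z\lambda_j).\tag{6}$$
Recall also that $L\le2w_0a^2=\ell\psi a^2$.

*Case $z\le1/2$.* The function $t^{3/2}\lambda(t)$ is largest at $t=3M/5$, where it is less than $1.01$. So the first term of $\Phi_e$ is at most
$$\psi\big(a^{3/2}\lambda_i+z^2a_j^{3/2}\lambda_j\big)\le1.07(1+z^2).$$
The function $t^3\lambda(t)$ is largest at $t=3M/4$, where it is less than $1.38$. So (6) is at most $(6w_0^2/\pi)a^3\lambda_i\le0.29$. Altogether,
$$\Phi_e\le1.07(1+z^2)+0.29+0.37(1-z)\le1.8125<2H_e,$$
where the convex function of $z$ is bounded by its values at $0$ and $1/2$.

*Case $z\ge1/2$.* Put $\Lambda=L/(\ell\sqrt a)$. The weighted arithmetic–geometric mean inequality gives $(6A_i/a_i)^\gamma(6A_j/a_j)^\gamma\le H_e$. Claim 1 therefore implies
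$$\Lambda\le a^{2(1-4\gamma)-1/2}(aa_j)^\gamma H_e=a^\sigma z^{-\gamma}H_e .$$
Moreover,
$$\frac{3L^2}{2\pi a}\le\frac{3\ell w_0}{\pi}M^{3/2}\Lambda\le\frac\Lambda2 .$$
The first two terms of $\Phi_e$ thus sum to at most $\Lambda\big[\frac32\lambda_i+(\sqrt z-\frac z2)\lambda_j\big]$. Now use $\sqrt z-z/2\le1/2$, $\lambda_i\le a^{-\sigma}$ and $\lambda_j\le z^\sigma a^{-\sigma}$ to obtain
$$\frac{\Phi_e}{H_e}\le z^{-\gamma}\,\frac{3+z^\sigma}{2}+0.41(1-z).$$
Put $u=1-z$. The convex functions $z^{-\gamma}$ and $z^\sigma$ lie below their chords on $[\frac12,1]$, so $z^{-\gamma}\le1+0.06u$ and $z^\sigma\le1-1.1u$. Hence
$$\Phi_e/H_e\le(1+0.06u)(2-0.55u)+0.41u\le2.\qquad∎$$

Now take a periodic strongly stable equilibrium with $n$ cells per period. All cells are inner and $m_i=a_i$. Set $\lambda_i=\lambda(a_i)$.

Apply Claim 2 and (5) to the cells in a large square, divide by its area and pass to the limit. This shows that there are at most $3n$ arcs per period, and that (5) holds with sums taken over one period. The necessary condition of Lemma 1 concerns one border at a time, so it holds here, and Claim 3 applies to every arc. The ratios $A_i/a_i$ sum to at most one over the arcs of each cell. Therefore
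$$6\sum_i\lambda_i\le\sum_e2H_e\le6n(1-2\gamma)+12\gamma n=6n.\tag{7}$$
Since $\lambda_i\ge1+\sigma-\sigma a_i$, this gives $\sum_ia_i\ge n$. Here we have chosen the unit of length so that $g=1/w_0$, which turns Lemma 1 into the hypothesis $W\le w_0\min(a_i,a_j)^2$. With unit density, a dilation by $\zeta$ replaces $g$ by $\zeta^3g$. So in the original units the average size is at least $(w_0g)^{2/3}$.

Conversely, the honeycomb with cell area $a$ is an equilibrium by symmetry, and its borders have weight $w_0\sqrt a$. The inequalities of Lemma 1 are strict when $a>(w_0g)^{2/3}$. All borders are congruent, and the cost of joining a non-adjacent community exceeds an agent's current cost by a fixed positive amount. So a single $\epsilon$ works for all pairs. ∎

### Proof of Theorem 2

Fix a large integer $K$. The estimates below are uniform over strongly stable equilibria as $g\to0$, with constants depending on $X$, $f$ and $K$. Put
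$$t_i=\int_{C_i}\Big(\frac{f}{w_0g}\Big)^{2/3},\qquad T=\sum_it_i=(w_0g)^{-2/3}\int_Xf^{2/3}.$$
Two cells are *neighbors* if their border has positive length. The neighbor graph is simple and planar, so at most $6n/K$ cells have more than $K$ neighbors.

Consider a cell with $t_i\le2$ and at most $K$ neighbors. Its area is $O(g^{2/3})$. By Lemma 1, its perimeter in the interior of $X$ is $O(a_i^2/g)$. Its full perimeter $P_i$ obeys the same bound, by the trace and relative isoperimetric inequalities for subsets of a convex body with at most half its area. The cell is the closure of a connected open set, so $P_i\ge2\operatorname{diam}C_i$. Also $P_i\ge2\sqrt{\pi a_i}$. It follows that
$$\operatorname{diam}C_i=O(g^{1/3}),\qquad a_i\ge c\,g^{2/3}.$$
Comparing areas shows that only $O(g^{-1/3})$ such cells meet $\partial X$.

Call a cell *good* if it is inner, has $t_i\le2$, and has at most $K$ neighbors. Set $\lambda_i=\lambda(t_i)$ for good cells and $\lambda_i=0$ for the rest. Since $\lambda(t)=0$ for $t>2$,
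$$\sum_i\lambda_i\ge(1+\sigma)\big(n-6n/K-O(g^{-1/3})\big)-\sigma T.\tag{8}$$

Let $e$ be an arc of a good cell. Let $i$ be its good cell, or the one of smaller area if both are good. Let $f_-$ and $f_+$ be the extreme values of $f$ on $C_i$. Lemma 1 gives $gf_-W\le f_+^2a_i^2$. After a dilation by
$$\zeta=\big(f_+^2/(w_0gf_-)\big)^{1/3},$$
this is the hypothesis $W\le w_0a_i^2$ of Claim 3. For fixed multipliers, $\Phi_e$ and $H_e$ are invariant under dilation. So $\Phi_e\le2H_e$ holds if each good cell $l\in\{i,j\}$ is given the multiplier $\lambda(\zeta^2a_l)$.

Good cells have vanishing diameter and $f$ is uniformly continuous, so $\zeta^2a_l=t_l+o(1)$. The quantity $\Phi_e$ is uniformly Lipschitz in these multipliers, because $L/\sqrt{a_l}=O(1)$ and $|\tau|\le1/2$. With the actual multipliers we thus have $\Phi_e\le2H_e+o(1)$.

There are at most $3n$ such arcs by Claim 2. As in (7), inequality (5) gives $\sum_i\lambda_i\le(1+o(1))n$. Combined with (8), this yields
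$$\big(\sigma-6(1+\sigma)/K-o(1)\big)\,n\le\sigma T+O(g^{-1/3}).$$
Letting $g\to0$ and then $K\to\infty$ proves the first statement. The second follows from (1), since $2/(w_0q_2)=18/\psi^2=864/(4+3\ln3)^2$. ∎

### Proof of Theorem 3

Write $x=(y,z)\in\mathbb R^2\times\mathbb R^{k-2}$, and $z=r\theta$ with $r=|z|$. After a translation and a dilation, which multiplies $g$ by a constant, we may assume that $X\supset[-3,3]^2\times\{r\le3\}$. Let $D=\operatorname{diam}X$. By convexity,
$$R(y,\theta)=\max\{r:(y,r\theta)\in X\}$$
is Lipschitz on $[-2,2]^2\times S^{k-3}$.

We will choose large constants $K$, $B$, $B'$, in this order, and then take $g$ small. Constants $c$ and $C$ depend only on $X$ and $f$, while $c_K$ and $C_K$ may also depend on $K$. Choose $s\in[Bg^{1/4},2Bg^{1/4}]$ with $4/s$ an integer, and put
$$\rho=B'g^{\alpha/(k-1)},\qquad L=g\rho^{1-k}\le1,\qquad t_0=\rho^2/L .$$
The definition of $\alpha$, together with $\alpha>(k-1)/k$, gives
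$$\rho^{k+3}\ge B'^{\,k+3}g^{3/2},\qquad s^2=o(t_0),\qquad\rho=o(L).\tag{9}$$

*Large communities* have programs $(a,0)$, where $a\in\{-2,-2+s,\dots,2\}^2$. We let their taxes range over $0\le p_a\le s^2/(5D)$.

*Small communities* have programs $x_b=(y_b,r_b\theta_b)$, where $r_b=R(y_b,\theta_b)-L\ge2$. The points $(y_b,\theta_b)$ form a maximal $C_K\rho$-separated subset of $[-1,1]^2\times S^{k-3}$, so there are at least $c_K\rho^{1-k}$ of them. We let their taxes range over
$$p_b=r_b-t_b,\qquad t_0/K\le t_b\le Kt_0 .$$
In particular $1\le p_b\le D$.

For now the taxes are free variables in this box, and cells are defined from them as usual.

**Claim 4.** *For all taxes in the box, the small cells are pairwise disjoint. On $C_b$ we have $r\ge3/2$, $|r-r_b|\le2L$ and $|y-y_b|+|\theta-\theta_b|\le C\sqrt K\rho$. Moreover,*
$$c\,g\,(t_b/t_0)^{(k-1)/2}\le F(C_b)\le C\,g\,(t_b/t_0)^{(k-1)/2}.$$

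*Proof.* Put $v=r-r_b$ and $\xi^2=|y-y_b|^2+rr_b|\theta-\theta_b|^2$. Then
$$|x-x_b|^2=v^2+\xi^2,\qquad c_b=r+e_b-t_b,\quad\text{where } e_b=\sqrt{v^2+\xi^2}-v.\tag{10}$$
For $t_0/K\le t\le2Kt_0$, consider the tube
$$T_b(t)=\{x\in X:e_b\le t\}=\{x\in X:\xi^2\le t^2+2tv\}.$$
By (9), $t=o(L)$. On the tube, $v\ge-t/2$ and $\xi^2\le t^2+2tD=o(1)$. Hence $r\ge3/2$ and $y\in[-2,2]^2$. The Lipschitz property of $R$ now gives $v\le L+C\xi$. It follows that $\xi\le C\sqrt{tL}=o(L)$ and $v\le2L$.

Conversely, the tube contains all points with $L/4\le v\le L/2$ and $|y-y_b|+|\theta-\theta_b|\le c\sqrt{tL}$. Its measure is therefore comparable to
$$L(tL)^{(k-1)/2}=g\,(t/t_0)^{(k-1)/2}.$$
If the separation constant is large enough, the tubes $T_b(2Kt_0)$ are pairwise disjoint.

Let $U=\min_ac_a$ be the lowest cost among the large communities. On these tubes $r\le U\le r+s^2$. The set $\{x\in X:c_b\le U\}$ is star-shaped about $x_b$ and contains $T_b(t_b)$. It contains no point with $e_b=2t_b$, because $s^2<t_b$. Being connected, it lies in $T_b(2t_b)$. These sets are thus disjoint, so they are exactly the cells $C_b$, and all the assertions follow. ∎

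**Claim 5.** *For all taxes in the box, $F(C_a)\ge cs^2$. Any two large communities satisfy*
$$w_{aa'}\le Cs^{-4}\min\{F(C_a),F(C_{a'})\}^2 .$$

*Proof.* For a grid coordinate $u$, let $I_\delta(u)=[u-\delta,u+\delta]$, extended outward to a half-line when $u=\pm2$. A difference of $s^2/2$ in squared distances gives a difference of at least $s^2/(4D)$ in distances. This exceeds any difference between the taxes of large communities. Therefore:

- on $C_a$ we have $y\in I_{3s/4}(a_1)\times I_{3s/4}(a_2)$;
- $C_a$ contains every point of $X$ with $r\le1$ and $y\in I_{s/4}(a_1)\times I_{s/4}(a_2)$.

So $F(C_a)\ge cs^2$ always, and $F(C_a)\ge cs$ if $a$ is on the edge of the grid.

By (3), $|\nabla c_a-\nabla c_{a'}|\ge cs$ on the border. The border is part of a convex hypersurface, so its area is at most the surface area of any box containing it. Unless $a$ and $a'$ lie on a common edge of the grid, there is such a box with two sides of length $O(s)$ and the other sides bounded. Then $w_{aa'}\le C$. In the remaining case $w_{aa'}\le C/s$, and both cells have measure at least $cs$. ∎

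*Equilibrium.* The functions $p_iF(C_i)-g$ are continuous on the box of taxes, since ties are null.

For a large community, this function is negative at $p_a=0$. At $p_a=s^2/(5D)$ it is at least $cs^4-g$, which is positive for large $B$. For a small community and large $K$, Claim 4 shows that it is negative at $t_b=t_0/K$ and positive at $t_b=Kt_0$.

The Poincaré–Miranda theorem states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if each coordinate takes opposite signs on the corresponding pair of opposite faces. Here a zero is an equilibrium. All its communities are nonempty, and there are at least $c_KB'^{\,1-k}g^{-\alpha}$ of them.

*Stability.* Small communities do not border each other. For two large communities, Claim 5 gives
$$\frac{g\,w_{aa'}}{\min(m_a,m_{a'})^2}\le CB^{-4},$$
which is less than one for large $B$.

It remains to bound $w_{ab}$ for a large community $a$ and a small community $b$. On their border $y$ is close to $[-1,1]^2$, so $a$ is not on the edge of the grid. Hence $y$ ranges over a set of area $O(s^2)$, and $r$ ranges over an interval of length $O(L)$.

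Use as coordinates $y$, $r$, $\chi=|\theta-\theta_b|^2$, and the azimuth of $\theta$ around $\theta_b$. The locus $\chi=0$ has dimension three and is null in the border. The volume element on $S^{k-3}$ has density at most $C\chi^{(k-5)/2}$ in these coordinates. So the density of $F$ on $C_b$ is at most $C_K\rho^{k-5}$.

The cost $c_a$ does not depend on $\theta$. By (10), on the border
$$\frac{\partial(c_b-c_a)}{\partial\chi}=\frac{rr_b}{2|x-x_b|}\ge\frac cL .$$
The weight $w_{ab}$ is the integral, over the remaining coordinates, of the density divided by this derivative. Thus
$$w_{ab}\le C_Ks^2L^2\rho^{k-5}=C_Ks^2g^2\rho^{-k-3}.$$
Both communities have size at least $g/D$. By (9),
$$\frac{g\,w_{ab}}{\min(m_a,m_b)^2}\le C_Ks^2g\rho^{-k-3}\le\frac{C_KB^2}{B'^{\,k+3}},$$
which is less than one for large $B'$. By Lemma 1, the equilibrium is strongly stable. ∎
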